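\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\bullet$\par\medskip}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}
\title{A Szeg\H{o} eigenvalue theorem for almost every complex polynomial multiplier on the square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\phi$ be a complex polynomial on $[-1,1]^2$. We consider the finite sections of multiplication by $\phi$ in a tensor product basis of Jacobi polynomials, the two orders tending to infinity at comparable rates. In general these matrices are not normal and the range of $\phi$ has interior points. We prove that, in each fixed bidegree and for almost every $\phi$, their eigenvalues are distributed as $f(s)=\phi(\cos s_1,\cos s_2)$. The same holds for every polynomial which is injective on the square with nonvanishing Jacobian. In both cases the two-level banded Toeplitz matrices generated by $f$ have the canonical eigenvalue distribution as well. No noise is added to the matrices.
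\end{abstract}

\section{Introduction}

This paper originates in a note by Serra-Capizzano \cite{SC} and in the work of Morrison \cite{Mo} which prompted it. Given a bounded function $\phi$ and an orthonormal basis of a weighted $L^2$ space, one forms the finite sections $M_n[\phi]$ of multiplication by $\phi$ and asks whether their eigenvalues reproduce $\phi$. For tensor products of orthogonal polynomials on $[-1,1]^d$, the note \cite{SC} relates $M_n[\phi]$ to the Toeplitz matrices $T_n(f)$ generated by $f(s)=\phi(\cos s_1,\ldots,\cos s_d)$. This describes the singular values, and also the eigenvalues when $\phi$ is real. For complex $\phi$, a correction of small rank may move every eigenvalue, and \cite{SC} gets around the difficulty by passing to circulants.

Here we study the eigenvalues of $M_n[\phi]$ itself, for $d=2$, Jacobi weights and comparable orders $n_1,n_2$. Theorem \ref{main} shows that they are distributed as $f$ for almost every complex polynomial $\phi$ of any given bidegree, and for every polynomial which is injective on the square with nonvanishing Jacobian. The same follows for $T_n(f)$. Thus Szeg\H{o}'s eigenvalue theorem holds for almost every complex bivariate trigonometric polynomial which is even in each variable. Without the symmetry it fails on an open set of coefficients. Indeed, if $f$ is close to $e^{is_1}$ among polynomials of a fixed degree, then a diagonal similarity turns $T_n(f)$ into a matrix of norm close to $1/2$.

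In one variable the banded case is classical \cite{SS,Hi}; see \cite{Wi} for nonsmooth symbols. Tilli's theorem \cite{Ti} and its multilevel version \cite{DNS} require a range with empty interior and connected complement, which excludes almost every bivariate polynomial. There are also results on perturbations of Hermitian or normal sequences \cite{GS,BaS,BG}, and on Toeplitz matrices with added random noise \cite{BPZ}. For unperturbed matrices, a range with interior points is no guarantee: in the related locally Toeplitz setting the eigenvalues can collapse onto arcs \cite{Sh}.

The two-level problem is much discussed in physics under the name of non-Hermitian skin effect. Zhang, Yang and Fang \cite{ZYF} observed, for a separable symbol, that the effect is absent on a square and present on a triangle, and they attributed this to the two mirror symmetries. The formulae proposed in \cite{WSW,XXH} predict the canonical distribution for our symbols, but their derivations are not rigorous. I know of no earlier proof which covers almost all such symbols.

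The proof estimates the resolvent at points $\lambda$ inside the range, where $\phi-\lambda$ has zeros. It reduces the finite sections to a problem in a quarter plane, as in the theory of nonvanishing symbols \cite[Chapter 8]{BS}, and it treats that problem on the algebraic curve $\phi=\lambda$, as in Malyshev's method \cite{FIM}. We do not show that the quarter plane problem has only the trivial solution. We show that, generically, every nontrivial solution is detected at the real zeros of $\phi-\lambda$. A correction of order $1/n$ located at those zeros then prevents it from producing a very small singular value.

Section \ref{tools} collects three standard tools. Section \ref{sec3} states and proves the theorem, and Section \ref{concl} lists what remains open.

\section{Tools from asymptotic linear algebra}\label{tools}

We write $K=[-1,1]^2$, $Q=(-\pi,\pi)$, $\D_r=\{|z|<r\}$, $\D=\D_1$ and $\T=\partial\D$. The space of complex polynomials of degree at most $p$ in $x$ and at most $q$ in $y$ is denoted by $\Pi_{p,q}$.

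Let $e_k(x)$ and $\tilde e_k(y)$ be the orthonormal polynomials of two Jacobi weights, each of the form $(1-t)^a(1+t)^b$ with $a,b>-1$. For $n=(n_1,n_2)$, the matrix $M_n[\phi]$ represents the compression of multiplication by $\phi$ to the span of the $e_i(x)\tilde e_k(y)$ with $i<n_1$, $k<n_2$. A sequence of multi-indices is {\em balanced} if $n_1,n_2\to\infty$ and $n_1/n_2$ stays between two positive constants. We consider only balanced sequences and put $m=n_1$.

As in \cite{SC}, $\{A_n\}\sim_\lambda(f,Q^2)$ means that
\[
\lim_{n\to\infty}\frac1{n_1n_2}\sum_{k}\Phi(\lambda_k(A_n))=\frac1{4\pi^2}\int_{Q^2}\Phi(f(s))\,ds
\]
for every continuous $\Phi$ with bounded support in $\C$. Throughout, $f(s)=\phi(\cos s_1,\cos s_2)$.

\subsection{How to use resolvent bounds}

Consider the following property, in which the norm is infinite at the eigenvalues:
\begin{equation}\label{res}
\mbox{for some } C,\qquad \operatorname{area}\{\lambda\in\C:\ \|(A_n-\lambda)^{-1}\|>m^C\}\longrightarrow0 .
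\end{equation}

\begin{lemma}\label{pot}
Let $\phi$ be a polynomial. If $\{M_n[\phi]\}$ satisfies \eqref{res}, then $\{M_n[\phi]\}\sim_\lambda(f,Q^2)$. If this is so for all Jacobi weights and all balanced sequences, then $\{T_n(f)\}$ has both properties as well.
\end{lemma}

\begin{proof}
Let $J_1,J_2$ be the two Jacobi matrices, of orders $n_1,n_2$, and let $Z_n=\phi(J_1\otimes I,I\otimes J_2)$. This matrix is normal, so it satisfies \eqref{res} with $C=2$. It is distributed as $f$, by the arcsine law for the zeros of Jacobi polynomials. The difference $M_n[\phi]-Z_n$ has bounded norm and rank $O(m)$. Apply the bound $|\det(I+X)|\le(1+\|X\|)^{\operatorname{rank}X}$ to the quotient below and to its reciprocal. We get
\[
\frac1{n_1n_2}\log\left|\frac{\det(M_n[\phi]-\lambda)}{\det(Z_n-\lambda)}\right|=O\left(\frac{\log m}{m}\right)
\]
outside a set of area $o(1)$. The left side is bounded in $L^2$ of any disc, so it tends to zero in $L^1_{\rm loc}$. Taking Laplacians gives the first claim.

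The functions $\cos ks$, $\sin ks$, $\cos(k+\frac12)s$, $\sin(k+\frac12)s$ are polynomials in $\cos s$ multiplied by $1$, $\sin s$, $\cos\frac s2$, $\sin\frac s2$, respectively. Splitting into even and odd vectors at each level therefore shows that $T_n(f)$ is unitarily equivalent to a direct sum of four matrices $M_{n'}[\phi]$, with Jacobi exponents $\pm\frac12$ and $|n_k'-n_k/2|\le\frac12$.
\end{proof}

\subsection{Jacobi polynomials}

From now on $x=(z+z^{-1})/2$ and $y=(w+w^{-1})/2$. We use the first two terms of the classical expansion of Darboux. There are a constant $c_0\ne0$ and a function $R$, holomorphic off $(-\infty,-1]\cup[1,\infty)$, such that the functions
\[
G_N(z)=c_0(1-z)^{-a-1/2}(1+z)^{-b-1/2}\bigl(1+R(z)/N\bigr),\qquad
\xi_N(z)=z^{2N}\frac{G_N(1/z)}{G_N(z)}
\]
satisfy, for each fixed $k\ge0$,
\begin{equation}\label{darboux}
\frac{z^Ne_{N-k}(x)}{G_N(z)}=
\begin{cases}
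z^k+O(N^{-2})&\mbox{on compact subsets of }\D,\\
z^k+\xi_N(z)z^{-k}+O(N^{-2})&\mbox{on compact subsets of }\overline\D\setminus\R .
\end{cases}
\end{equation}
See \cite[Chapter VIII]{Sz} and \cite{KMVV}. Darboux's method is uniform on these sets because the two singularities $z^{\pm1}$ of the generating function stay apart. We also use that $\max_{[-1,1]}|e_k|$ grows at most polynomially in $k$. A tilde marks the corresponding objects for the second weight.

\subsection{Analytic families of operators}

We call a bounded operator $\mathcal L$ between Hilbert spaces {\em semi-Fredholm} if it has finite dimensional kernel and closed range. This holds whenever $\|u\|\le C\|\mathcal Lu\|+\|\mathcal Ku\|$ for all $u$, with $\mathcal K$ compact.

\begin{lemma}\label{fam}
Let $\mathcal L_t$ be a real analytic family of semi-Fredholm operators on a connected open subset of $\R^k$. Outside a closed null set, $\ker\mathcal L_t$ has locally a real analytic basis. Moreover, the set where $\ker\mathcal L_t\neq0$ is either null or the whole parameter set.
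\end{lemma}

\begin{proof}
The operator $\mathcal L_{t_0}^*\mathcal L_{t_0}$ is invertible on the orthogonal complement of its kernel. For $t$ near $t_0$, a Schur complement therefore identifies $\ker\mathcal L_t$ analytically with the kernel of a finite real analytic matrix. Both claims follow by looking at its minors.
\end{proof}

\section{Distribution results for complex multipliers}\label{sec3}

\begin{theorem}\label{main}
Let $p,q\ge1$. There is a Lebesgue null set $\mathcal E\subset\Pi_{p,q}$ with the following property. Let $\phi\in\Pi_{p,q}$ satisfy one of these conditions:
\begin{description}
\item[a)] $\phi\notin\mathcal E$;
\item[b)] $\phi$ is injective on $K$ and $\im(\phi_x\overline{\phi_y})\ne0$ on $K$.
\end{description}
Then, for every pair of Jacobi weights and every balanced sequence of multi-indices,
\[
\{M_n[\phi]\}\sim_\lambda(f,Q^2)\qquad\mbox{and}\qquad\{T_n(f)\}\sim_\lambda(f,Q^2),
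\]
where $f(s)=\phi(\cos s_1,\cos s_2)$. Both sequences also satisfy \eqref{res}.
\end{theorem}

For instance, case {\bf b)} covers $\phi=x+iy+cx^2y^2$ for every complex $c$ with $|c|\le1/3$.

By Lemma \ref{pot}, we have to prove \eqref{res} for $M_n[\phi]$. If $p=q=1$, then $M_n[\phi]=Z_n$ is normal and there is nothing to prove. The two cases are treated together. In case {\bf a)} we may assume $p\ge2$, and we put $\mathcal F=\Pi_{p,q}$. In case {\bf b)} we take $p,q$ to be the exact degrees of $\phi$, and we put $\mathcal F=\{\phi-\lambda:\lambda\in\C\}$. ``Almost every $F$'' refers to Lebesgue measure on $\mathcal F$.

Subsections \ref{corner}--\ref{generic} study a limit problem which does not depend on $n$ or on the weights. Subsection \ref{finite} connects it with the finite sections, and Subsection \ref{end} completes the proof.

\subsection{The problem in a quarter plane}\label{corner}

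For $F\in\Pi_{p,q}$ define the polynomial $P(z,w)=z^pw^qF(x,y)$. It satisfies $P(z,w)=z^{2p}P(1/z,w)$. Hence $P(\cdot,w)$, unless it vanishes identically, has at least $p$ roots in $\overline\D$, and exactly $p$ if none lies on $\T$.

\begin{definition}
We call $F$ {\em tame} if $P$ is nonzero and has no nonconstant factor depending on only one variable, no vertex of $K$ is a zero of $F$, and $\mathcal J=F_x\overline{F_y}-\overline{F_x}F_y$ is nonzero at all the zeros $(x_j,y_j)$, $1\le j\le r$, of $F$ in $K$. We allow $r=0$. A tame $F$ is {\em admissible} if $P$ has no repeated factor and the zeros lie in the interior of $K$, with distinct $x_j$ and distinct $y_j$.
\end{definition}

The admissible polynomials form an open subset of $\mathcal F$ of full measure. For the distinctness in case {\bf a)}, note that vanishing at $(x,y)$ and at $(x,y')$ imposes four real conditions, while these two points depend on three real parameters. The other conditions hold for $F-\lambda$ with almost every $\lambda$ whenever $F$ has exact degrees $p,q$, by Sard's theorem and because a factor in one variable occurs for only finitely many $\lambda$.

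\begin{definition}
A {\em pair} $u=(A,B)$ consists of a polynomial $A(z,w)$ of degree less than $p$ in $z$, with coefficients holomorphic in $w$, and a polynomial $B(z,w)$ of degree less than $q$ in $w$, with coefficients holomorphic in $z$ and $O(z^p)$ at the origin. It is a {\em corner solution} if these coefficients are holomorphic in $\D$ and
\[
A+B=PV\qquad\mbox{with $V$ holomorphic in }\D^2 .
\]
\end{definition}

The equation says that the quarter plane Toeplitz matrix generated by $F$ annihilates the Taylor coefficients of $V$. Below, $h\bmod E$ is the Hermite interpolant of $h$ at the roots of the monic polynomial $E$. It is given by a contour integral, so it depends holomorphically on parameters.

Let $F$ be admissible. For $w$ near a point of $\T$ with $y\notin\{y_1,\ldots,y_r\}$, let $P_-(\cdot,w)$ be the monic factor of $P(\cdot,w)$ formed with its $p$ roots in $\D$. For any pair put
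\[
A^{\rm out}(\cdot,w)=-B(\cdot,w)\bmod P_-(\cdot,w).
\]
A corner solution has $A=A^{\rm out}$, so $A$ continues across $\T$ at such points.

We now describe what happens at a zero $(x_j,y_j)$, usually omitting the index $j$. Choose real $\alpha_j,\beta_j$ with cosines $x_j,y_j$, and parametrize the curve $P=0$ locally by
\[
z=e^{i\alpha(\zeta)},\qquad w=e^{i(\beta_j+\zeta)},\qquad \alpha(0)=\alpha_j,\qquad|\zeta|\le\delta_1,
\]
with $\delta_1$ small. The number $\tau_j=\alpha'(0)$ is not real, because $\mathcal J\neq0$. We choose the sign of $\alpha_j$ so that $\im\tau_j>0$. The signs $\sigma$ of $\im\alpha$ and $\nu$ of $\im\zeta$ cut the disc into four sectors, and $(z^\sigma,w^\nu)\in\D^2$ in the sector $(\sigma,\nu)$. We have $\sigma=+$ on the positive real axis and $\sigma=-$ on the negative one.

Besides $z^{\pm1}$, the polynomial $P(\cdot,w)$ has $p-1$ roots in a fixed compact subset of $\D$, and the remaining roots are their reciprocals. Let $E$ be the monic polynomial with these $p-1$ roots. Define $\tilde E$, of degree $q-1$, from $P(z,\cdot)$ in the same way. For any pair put
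\[
A^\circ_\nu=-B(\cdot,w^\nu)\bmod E,\qquad B^\circ_\sigma=-A(z^\sigma,\cdot)\bmod\tilde E,
\]
\[
\mathsf A_{\sigma,\nu}=\frac{A^\circ_\nu(z^\sigma)}{E(z^\sigma)\tilde E(w^\nu)},\qquad
\mathsf B_{\sigma,\nu}=\frac{B^\circ_\sigma(w^\nu)}{E(z^\sigma)\tilde E(w^\nu)},\qquad
S_{\sigma,\nu}=\mathsf A_{\sigma,\nu}+\mathsf B_{\sigma,\nu},\qquad
s=\sum_{\sigma,\nu}\sigma\nu S_{\sigma,\nu}.
\]
All these functions are holomorphic in the whole disc $|\zeta|<\delta_1$. They involve the coefficients of the pair only on a fixed compact subset of $\D$. We call $s=s_j$ the {\em amplitude} of $u$ at the $j$-th zero.

For a corner solution we have
\begin{equation}\label{loc}
A(\cdot,w^\nu)=A^\circ_\nu+a_\nu\tilde E(w^\nu)E,\qquad
B(z^\sigma,\cdot)=B^\circ_\sigma+b_\sigma E(z^\sigma)\tilde E,\qquad
a_\nu+b_\sigma+S_{\sigma,\nu}=0 .
\end{equation}
Here $a_\nu$ is holomorphic for $\nu\im\zeta>0$, $b_\sigma$ is holomorphic for $\sigma\im\alpha>0$, and the last relation holds in the sector $(\sigma,\nu)$. It shows that $a_\nu+S_{-,\nu}$ continues across the negative axis and has jump $-s$ (upper minus lower value) across the positive axis. The general solution of the last relation is therefore given by
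\begin{equation}\label{log}
a_\nu=-S_{-,\nu}+sL+H,\qquad L=\frac1{2\pi i}\log(-\zeta),
\end{equation}
with the principal logarithm and with $H=H_j$ holomorphic in the punctured disc.

Let $\mathcal N(F)$ be the space of corner solutions for which every $H_j$ is holomorphic at $0$. Let $\mathcal N^*(F)$ be the larger space in which simple poles are allowed. These conditions amount to growth bounds on $a_\nu$ and $b_\sigma$, so they do not change when $z$ and $w$ exchange roles.

The next identity plays the part of Green's formula at a conical point \cite{KMR}. On the curve $P=0$ put
\[
\Omega=\frac{dw}{zwF_z}=-\frac{dz}{zwF_w},\qquad
\varpi_j(\zeta)\,d\zeta=E(z)E(1/z)\tilde E(w)\tilde E(1/w)\,\Omega .
\]
The function $\varpi_j$ is holomorphic and $\varpi_j(0)\ne0$.

\begin{lemma}\label{recip}
If $F$ is admissible, any two corner solutions $u,u'$ satisfy
\[
\sum_{j=1}^r\Res_{\zeta=0}\,(H_j's_j-H_js_j')\,\varpi_j=0 ,
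\]
where primes mark the objects attached to $u'$.
\end{lemma}

\begin{proof}
On $\{P=0\}\cap\D^2$ consider the form $I(u,u')=B(z,1/w)A'(1/z,w)\,\Omega$. It is the residue of a $2$-form whose only denominator is $P$. Its sum over a cluster of sheets is a contour integral, holomorphic in the base variable. Hence branch points and singular points of the curve do not affect Stokes' theorem.

Remove from the curve all points at which $z$ or $w$ equals $z(\zeta)^{\pm1}$ or $w(\zeta)^{\pm1}$, respectively, for some $j$ and some $|\zeta|\le\epsilon$. The integral of $I(u,u')-I(u',u)$ over the boundary of what remains is zero.

Over $|w|=1$ we have $B(z,1/w)=-A(z,1/w)$ on the curve. The sum of $I(u,u')$ over the $p$ sheets is thus
\[
-\left(\frac1{2\pi i}\oint_{\T}\frac{A(z,1/w)A'(1/z,w)}{F}\,\frac{dz}{z}\right)\frac{dw}w .
\]
The substitution $(z,w)\mapsto(1/z,1/w)$ shows that its integral over the remaining arcs is symmetric in $u,u'$. The same is true over $|z|=1$. Therefore $\sum_j\mathcal I_j(u,u')=0$, where $\mathcal I_j$ is the integral of $I(u,u')-I(u',u)$ over all the boundary pieces attached to the $j$-th circle $|\zeta|=\epsilon$, taken counterclockwise in $\zeta$.

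The form $\mathcal I_j$ depends only on the local data $(A^\circ_\pm,B^\circ_\pm,H)$. It is defined by \eqref{loc} and \eqref{log} for arbitrary such data, if we read $B(\cdot,w^\nu)$ as $-A^\circ_\nu$ at the roots of $E$, and $A(z^\sigma,\cdot)$ as $-B^\circ_\sigma$ at the roots of $\tilde E$. The argument just given, applied between two circles, shows that it does not depend on $\epsilon$. If $H=H'=0$, the integrand is $O(\log^2\epsilon)$, and so $\mathcal I_j=0$.

Next let $u'$ have local data $(0,0,H')$, so that $a'_\nu=H'$ and $b'_\sigma=-H'$. In the sector $(\sigma,\nu)$ the contributions, divided by $\sigma\nu H'\varpi\,d\zeta$, are
\[
\begin{array}{l|c|c}
\mbox{sheets}&I(u,u')&I(u',u)\\ \hline
\mbox{roots of }E&\mathsf A_{\sigma,-\nu}-\mathsf A_{-\sigma,-\nu}&0\\
(z^\sigma,w^\nu)&\mathsf B_{\sigma,-\nu}+b_\sigma&-\mathsf A_{-\sigma,\nu}-a_\nu\\
\mbox{roots of }\tilde E&0&\mathsf B_{-\sigma,-\nu}-\mathsf B_{-\sigma,\nu}
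\end{array}
\]
The middle row follows from \eqref{loc}, since $\Omega$ changes sign under each inversion. For the first row, let $t$ denote the first variable. The function $A^\circ_{-\nu}(t)E(1/t)/(tF)$ is a multiple of $A^\circ_{-\nu}(t)/[E(t)(t-z)(t-1/z)]$. Its residues at the roots of $E$ therefore add up to minus its residues at $z^{\pm1}$. The last row is obtained in the same way.

By \eqref{loc}, the difference of the column sums is $S_{\sigma,-\nu}+S_{-\sigma,\nu}-S_{-\sigma,-\nu}-S_{\sigma,\nu}=-\sigma\nu s$. Thus $\mathcal I_j=-\oint H's\,\varpi\,d\zeta$ in this case. Bilinearity and antisymmetry give $\mathcal I_j=-\oint(H's-Hs')\varpi\,d\zeta$ in general.
\end{proof}

We now realize $\mathcal N^*(F)$ as a kernel. Fix an admissible $F_0$, then $\delta$ much smaller than $\delta_1$, and then $\rho<1$ close to $1$. Define the half-discs
\[
D_j^\nu(t)=\{w(\zeta)^\nu:\ |\zeta|<t,\ \nu\im\zeta>0\}\subset\D .
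\]
The {\em collar} $\mathcal C$ is the annulus $\rho^3<|w|<1$ with the closures of all $D_j^\nu(\delta/2)$ removed. We take $\rho$ so close to $1$ that the roots of every $E$, and those of $P_-(\cdot,w)$ for $w$ near $\overline{\mathcal C}$, lie in $\D_{\rho^2}$. We make the same constructions and requirements with $z$ and $w$ exchanged. Let $\|u\|_*$ be the maximum of the moduli of the coefficients of $A$ and $B$ on $\overline\D_{\rho^2}$.

The unknowns are a pair $u$ with coefficients in the Bergman space of $\D_\rho$, functions $h_j$ in the Bergman space of $|\zeta|<\delta$, and numbers $c_j$, together with analogous $\tilde h_j,\tilde c_j$ for the exchanged variables. They provide three candidates for $A$:
\begin{itemize}
\item $A$ itself, on $\D_\rho$;
\item $A^{\rm out}$, on $\mathcal C$;
\item $A_\nu^{\rm loc}$, given by \eqref{loc} and \eqref{log} with $H=h_j+c_j/\zeta$, on $D_j^\nu(\delta)$.
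\end{itemize}
These domains cover $\D$. The operator $\mathcal L_F$ lists the differences of the candidates on the overlaps, in $L^2$ of area measure, and does the same for $B$. For $F$ near $F_0$ we keep all domains fixed and regard $h_j$ as a function of $\beta=\beta_j+\zeta$, while $L$ and $1/\zeta$ are centred at the moving point $\beta_j(F)$. The overlaps stay away from this point, so $\mathcal L_F$ is real analytic in $F$.

\begin{lemma}\label{fred}
For $F$ near $F_0$, the operator $\mathcal L_F$ is semi-Fredholm and its kernel is $\mathcal N^*(F)$.
\end{lemma}

\begin{proof}
The quantities $A^{\rm out}$, $A_\nu^\circ$ and $S_{\sigma,\nu}$ are $O(\|u\|_*)$. The coefficient of degree $p-1$ in $A^{\rm loc}_\nu$ is $a_\nu\tilde E(w^\nu)$, which determines $h_j$. For nonreal $\zeta$ with $\delta/2<|\zeta|<\delta$, the point $w^\nu$ lies in $\D_{\rho^2}\cup\mathcal C$. So the norm of $h_j$ on this annulus, and hence on the disc, is bounded by a constant times the sum of the residual, $\|u\|_*$ and $|c_j|$. The same bound follows for $A$ on $\D_\rho$, and likewise for $\tilde h_j$ and $B$. Restriction to $\overline\D_{\rho^2}$ is compact, so $\mathcal L_F$ is semi-Fredholm.

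Each element of $\mathcal N^*(F)$ clearly gives an element of the kernel. Conversely, an element of the kernel glues to a pair on $\D$. The quotient $(A+B)/P$ has no poles over $w\in\mathcal C$, and none at the roots of $E$. It has none on the sheets $(z^\sigma,w^\nu)$ either, because each sector is connected and meets the collar. Its polar set in $\D^2$ thus lies in $|w|\le\rho^3$, and similarly in $|z|\le\rho^3$. A compact analytic curve in $\C^2$ is empty.
\end{proof}

\subsection{Exponentially decaying solutions}

For $R>1$, let $\mathcal R_R(F)$ be the space of corner solutions with $V$ holomorphic in $\D_R^2$, and put $\mathcal R(F)=\bigcup_{R>1}\mathcal R_R(F)$.

\begin{lemma}\label{regular}
For almost every $F\in\mathcal F$ we have $\mathcal R(F)=0$.
\end{lemma}

\begin{proof}
{\bf Step 1.} {\em If $F_0$ is tame, there is $R>1$ such that $\mathcal R(F)=\mathcal R_R(F)$ for all $F$ near $F_0$ which have as many zeros in $K$ as $F_0$.}

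Let $V$ be holomorphic in $\D_t^2$, with $1<t<R$. It suffices to extend $V$ to a neighbourhood of the closed bidisc. Given $|w_*|=t$, choose $t'\in(1,t)$ such that $P(\cdot,w_*)$ has no root of modulus $t'$. For $w$ near $w_*$ there are at least $p$ roots in $\D_{t'}$, and $A(\cdot,w)$ is the interpolant of $-B(\cdot,w)$ at these roots when $|w|<t$. This formula continues $A$ past $w_*$. The same applies to $B$. So $V$ is meromorphic near $\overline\D_t^2$, and we only need to show that every branch of $P=0$ through a boundary point enters $\D_t^2$.

If only one coordinate has modulus $t$, this follows from the open mapping theorem. Let $|z|=|w|=t=e^\epsilon$. Then $(x,y)$ is within $O(\epsilon)$ of $K$. Since $\mathcal J\neq0$ at the zeros of $F_0$, it is within $O(\epsilon)$ of a real zero $(x_*,y_*)$ of $F$ near one of them, and this zero lies in $K$ by our assumption. No zero of $F_0$ is a vertex, so we may assume that $y_*$ is bounded away from $\pm1$.

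Move along the curve, with $x$ running on the segment towards $x_*$. Then $x$ enters the ellipse which corresponds to $|z|=t$, so $|z|<t$. Write $w=e^{i\beta}$. Along the curve $\beta$ is a holomorphic function of $x$ with bounded second derivative, and $\beta(x_*)$ is real. Its initial velocity is $\beta(x_*)-\beta(x)+O(\epsilon^2)$, with imaginary part $\epsilon+O(\epsilon^2)$. This is positive if $R$ is close to $1$, so $|w|$ decreases too.

{\bf Step 2.} {\em For such $F_0$ and $R$ there is an analytic family of semi-Fredholm operators $\mathcal M_F$ with $\mathcal R_R(F)\subset\ker\mathcal M_F\subset\mathcal R(F)$ for all $F$ near $F_0$.}

Fix $R'\in(1,R)$. Cover $\overline\D_{R'}$ by finitely many discs $\Delta$, each with a radius $t_\Delta\in(1,R')$ such that $P\neq0$ on $\{|z|=t_\Delta\}\times\overline\Delta$ for $F$ near $F_0$. Let $\mathcal M_F$ act on pairs with coefficients in the Bergman space of $\D_{R'}$. It lists the interpolants of $(A+B)(\cdot,w)$ at the roots of $P(\cdot,w)$ in $\D_{t_\Delta}$, with coefficients in $L^2(\Delta\cap\D_{R'})$, and does the same with the variables exchanged. There are at least $p$ such roots. So each interpolant is $A$ plus a term which depends compactly on $B$, and $\mathcal M_F$ is semi-Fredholm. The two inclusions are immediate.

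{\bf Step 3.} Near an admissible polynomial, $\mathcal R(F)=\ker\mathcal M_F$. If the lemma is false, Lemma \ref{fam} gives an open set of admissible $F$ with $\mathcal R(F)\ne0$. We choose a real analytic path $F_t$, $0\le t\le t_1$, of tame polynomials which starts in this set, along which the number of zeros in $K$ does not increase, and such that $F_{t_1}(K)$ lies in an open half-plane not containing $0$.

In case {\bf a)}, take $F_t=F((1-t)x,(1-t)y)$, where $F$ has no zero on the diagonals of $K$ and $t_1<1$ is close to $1$. In case {\bf b)}, the set $\phi(K)$ is a closed Jordan region. Take $F_t=\phi-\lambda(t)$, where $\lambda(t)$ is a polynomial path leading to a point of large modulus. If it starts outside $\phi(K)$, it stays outside. Otherwise it crosses $\phi(\partial K)$ once, transversally and away from the images of the vertices. It also avoids the finitely many $\lambda$ for which $P$ has a factor in one variable.

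Suppose that $\mathcal R(F_t)\ne0$ for $0\le t<t_0$, where $0<t_0\le t_1$. The number of zeros in $K$ is upper semicontinuous and nonincreasing, so it is the same at $t_0$ as just before $t_0$. By Steps 1 and 2 at $F_{t_0}$, we have $\ker\mathcal M_{F_t}\neq0$ just before $t_0$. By Lemma \ref{fam} this holds on a full neighbourhood of $t_0$, and there $\mathcal R(F_t)\ne0$. It follows that $\mathcal R(F_{t_1})\neq0$. However, every element of $\mathcal R(F_{t_1})$ satisfies
\[
\int_{\T^2}F_{t_1}|V|^2=\int_{\T^2}z^{-p}w^{-q}(A+B)\overline V=0 .
\]
This forces $V=0$, and hence $A=B=0$, a contradiction.
\end{proof}

\subsection{Generic solutions are detected at the zeros}\label{generic}

The corner equation depends holomorphically on $F$, but the real zeros do not. Antiholomorphic derivatives of solutions are therefore solutions with poles, to which Lemma \ref{recip} applies. The idea is related to the transversality argument in \cite[Section 8]{SW}.

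\begin{proposition}\label{inj}
For almost every $F\in\mathcal F$, the map $u\mapsto(s_1(0),\ldots,s_r(0))$ is injective on $\mathcal N(F)$.
\end{proposition}

\begin{proof}
Let $\mathcal N_k(F)\subset\mathcal N(F)$ be the subspace on which every $s_j$ vanishes to order at least $k$ at $0$. It is the kernel of $\mathcal L_F$ augmented by finitely many functionals, all real analytic in $F$. By Lemma \ref{fam}, almost every $F$ is admissible and such that each $\mathcal N_k$ has a real analytic basis near $F$. Fix such an $F$, with $\mathcal R(F)=0$.

Let $k\ge1$ and $u\in\mathcal N_k(F)$, and write $s_j=\gamma_j\zeta^k+\cdots$. We claim that all $\gamma_j$ vanish. Take any direction $\psi$ in $\mathcal F$, so that $\psi$ is constant in case {\bf b)}. Extend $u$ to a real analytic family $u_t\in\mathcal N_k(F+t\psi)$, for small complex $t$. The three candidates used to define $\mathcal L_F$ show that $u_t$ is smooth in $t$ on compact subsets of $\D$, and Cauchy's formula gives the same for $V_t$. Since $P$ is holomorphic in $t$,
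\[
u'=\partial_{\bar t}^{\,2k+1}u_t\big|_{t=0}
\]
is a corner solution for $F$.

In the coordinate $\beta$, the function $a_\nu+S_{-,\nu}$ is obtained from $u_t$ by linear operations which are holomorphic in $t$. So we may find $H_j'$ by differentiating \eqref{log}, where $\zeta=\beta-\beta_j(t)$. Implicit differentiation of $F+t\psi=0$ and of its conjugate gives
\[
\partial_{\bar t}\beta_j\big|_{t=0}=\kappa_j\,\overline{\psi(x_j,y_j)},\qquad \kappa_j=\frac{F_x}{\mathcal J\sin\beta_j}\ne0 .
\]
The derivative of order $2k+1$ of $\zeta^k\log\zeta$ is $(-1)^kk!^2\zeta^{-k-1}$. Consequently
\[
H_j'=\frac{(-1)^{k+1}k!^2}{2\pi i}\,\gamma_j\,(\partial_{\bar t}\beta_j)^{2k+1}\,\zeta^{-k-1}+O(\zeta^{-k}).
\]
As $H_j$ is holomorphic, Lemma \ref{recip} yields
\[
\sum_jd_j\,\overline{\psi(x_j,y_j)}^{\,2k+1}=0,\qquad d_j=\gamma_j^2\,\varpi_j(0)\,\kappa_j^{2k+1}.
\]
In case {\bf b)} we have $r\le1$, and the claim follows. In case {\bf a)}, polarization gives $\sum_jd_j(\psi_1\psi_2)(x_j,y_j)=0$ for all $\psi_1,\psi_2\in\Pi_{p,q}$. Fix $j$ and write $F=(x-x_j)F_1+(y-y_j)F_2$ with $F_1,F_2\in\Pi_{p,q}$. The polynomial $F_1\overline{F_2}-\overline{F_1}F_2$ vanishes at every other real zero of $F$, and at $(x_j,y_j)$ it equals $\mathcal J\ne0$. Hence $d_j=0$, which proves the claim.

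By induction, an element of $\mathcal N_1(F)$ has $s_j\equiv0$ for all $j$. Then \eqref{loc} and \eqref{log} show that $A$ and $B$ are holomorphic across $\T$. Every branch of $P=0$ through a boundary point of $\D^2$ enters $\D^2$. So this element belongs to $\mathcal R(F)=0$.
\end{proof}

\subsection{Back to the finite sections}\label{finite}

Put $N_1=n_1+p-1$, $N_2=n_2+q-1$, $\xi=\xi_{N_1}(z)$ and $\eta=\tilde\xi_{N_2}(w)$. At each zero define the following functions of $\zeta$:
\[
X=-\xi\,\frac{E(1/z)}{E(z)},\qquad Y=-\eta\,\frac{\tilde E(1/w)}{\tilde E(w)} .
\]
For $\im\tau>0$, $X_0=e^{2\pi i\omega_1}$ and $Y_0=e^{2\pi i\omega_0}$, let
\[
\Theta(X_0,Y_0;\tau)=\omega_0+\frac12+\sum_{k\in\Z}\left(\frac1{1-X_0e^{2\pi i\tau(k-\omega_0)}}-{\bf 1}_{k\ge0}\right).
\]
Replacing $\omega_0$ by $\omega_0+1$ does not change this expression. It is a meromorphic function of $(X_0,Y_0)\in(\C\setminus\{0\})^2$, and it is nonconstant because it has poles. We call $(X_0,Y_0;\tau)$ {\em nonresonant} if no denominator vanishes, that is, if $\omega_1-\tau\omega_0\notin\Z+\tau\Z$. Exchanging $z$ and $w$ replaces the triple by $(1/Y_0,X_0;-1/\tau)$, which preserves this condition.

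\begin{proposition}\label{stab}
Let $F$ be admissible. Consider a sequence of multi-indices with $n_1\to\infty$ and $n_1/n_2\to\varkappa\in(0,\infty)$, along which each triple $(X_j(0),Y_j(0);\varkappa\tau_j)$ has a nonresonant limit. Let $\Theta_j$ be the value of $\Theta$ at that limit. Suppose that the bilinear form
\begin{equation}\label{form}
(u,u')\longmapsto\sum_{j=1}^r\Theta_j\,\varpi_j(0)\,s_j(0)\,s_j'(0)
\end{equation}
is nondegenerate on $\mathcal N(F)$, where $s_j'$ is the amplitude of $u'$. Then $\|M_n[F]^{-1}\|\le m^C$ for all large $n$ in the sequence, with $C$ depending only on the weights.
\end{proposition}

\begin{proof}
Let $v$ be a polynomial of degree less than $n_1$ in $x$ and less than $n_2$ in $y$, and let $g=M_n[F]v$. Implied constants do not depend on $n$ or $v$, and $\|\cdot\|_K$ is the maximum norm on $K$. Each statement about $A$ has a counterpart for $B$, obtained by exchanging the variables.

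{\bf Step 1: boundary equations.} Expansion in the orthonormal basis gives
\begin{equation}\label{exp}
Fv=g+\sum_{k<p}e_{N_1-k}(x)\,\hat a_k(y)+\sum_{k<q}\tilde e_{N_2-k}(y)\,\hat b_k(x),
\end{equation}
with $\deg\hat a_k\le N_2$ and $\deg\hat b_k\le N_1-p$. Define a pair $u=(A,B)$ by
\[
A=\frac{w^{N_2}}{\tilde G_{N_2}(w)}\sum_{k<p}z^k\hat a_k(y),\qquad
B=\frac{z^{N_1}}{G_{N_1}(z)}\sum_{k<q}w^k\hat b_k(x).
\]
Near nonreal points of $\T$ it satisfies
\begin{equation}\label{sym}
A(\cdot,w)=\eta A(\cdot,1/w),\qquad B(z,\cdot)=\xi B(1/z,\cdot).
\end{equation}
In each variable consider the union of $\overline\D_\rho$ and the closed half-discs of radius $\delta_1$. Let $\Lambda$ be the maximum of the moduli of the coefficients of $A$ and $B$ on these sets, and put
\[
\varepsilon=m^{-2}\Lambda+\|g\|_K,\qquad\varepsilon'=\varepsilon\log m .
\]
Multiply \eqref{exp} by $z^{N_1}w^{N_2}/(G_{N_1}\tilde G_{N_2})$. By the maximum principle, $|z^{N_1}w^{N_2}g|\le\|g\|_K$ on $\overline\D^2$. On the product of the two sets, \eqref{darboux} therefore gives
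\begin{equation}\label{pv}
PV=A(z,w)+\xi A(1/z,w)+B(z,w)+\eta B(z,1/w)+O(\varepsilon),
\end{equation}
where $V=z^{n_1-1}w^{n_2-1}v/(G_{N_1}\tilde G_{N_2})$ is holomorphic. The term with $\xi$ is omitted for $|z|\le\rho$, and the term with $\eta$ for $|w|\le\rho$.

Reduce \eqref{pv} modulo $P_-$ or modulo $E$, by integrating over $|z|=\rho^2$. For those $w$ in our set which lie near $\overline{\mathcal C}$ we obtain
\begin{equation}\label{out}
A(\cdot,w)=A^{\rm out}(\cdot,w)+\eta A^{\rm out}(\cdot,1/w)+O(\varepsilon(1+|\eta|)),
\end{equation}
again without $\eta$ if $|w|\le\rho$. Near a zero we obtain
\begin{equation}\label{near}
A(\cdot,w)=A^\circ_++\eta A^\circ_-+a\tilde E(w)E+O(\varepsilon(1+|\eta|)),
\end{equation}
where $a\tilde E(w)$ is the coefficient of degree $p-1$ in $A(\cdot,w)$. By \eqref{sym}, both formulae hold for either sign of $\im\zeta$. The function $a$ and its counterpart $b$ are holomorphic for $|\zeta|\le3\delta$.

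Now evaluate \eqref{pv} at $(z^\sigma,w^\nu)$, where $P=0$. Use \eqref{sym}, \eqref{near} and its counterpart, and divide by $E(z)\tilde E(w)$. For $|\zeta|\le3\delta$ this gives
\begin{equation}\label{bez}
a(1-X)+b(1-Y)+S_{+,+}-XS_{-,+}-YS_{+,-}+XYS_{-,-}=O\bigl(\varepsilon(1+|X|)(1+|Y|)\bigr).
\end{equation}

{\bf Step 2: solving near a zero.} Write $Y=e^{2\pi i\omega}$, with $\omega(0)\to\omega_0$. The function $\omega(\zeta)-N_2\zeta/\pi$ is holomorphic and bounded uniformly in $n$. So the zeros of $1-Y$ in $|\zeta|<3\delta$ are simple and have the form
\[
\zeta_k=\frac{\pi(k-\omega(0))}{N_2}\bigl(1+O(1/m)\bigr),\qquad\omega(\zeta_k)=k\in\Z,\qquad\im\zeta_k=O(1/m).
\]
The sums below run over these $k$. Put $\mu_k=(1-X(\zeta_k))^{-1}-{\bf 1}_{k\ge0}$. We have $|X|\asymp e^{-2N_1\im\alpha}$ and $\im\tau_j>0$. Together with nonresonance, this gives $\mu_k=O(e^{-c|k|})$ uniformly, for some $c>0$. For fixed $k$, the number $\mu_k$ tends to the $k$-th term of the series defining $\Theta_j$. Hence
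\begin{equation}\label{tj}
t_j:=\frac{\omega(0)+\frac12+\sum_k\mu_k}{2iN_2}=\frac{\Theta_j+o(1)}{2iN_2}.
\end{equation}

At $\zeta_k$, equation \eqref{bez} says that $a+S_{-,+}-S_{-,-}=-s/(1-X)+O(\varepsilon)$. Consider the meromorphic function
\[
\ell=\frac1{2\pi i}\left[\frac{\Gamma'}{\Gamma}(-\omega)-\log\frac{\omega-\omega(0)}{\zeta}+\sum_k\frac{\mu_k}{\omega-k}\right].
\]
The functions $(a+S_{-,+}-YS_{-,-})/(1-Y)$ and $s\ell$ have the same polar parts, up to terms $O(\varepsilon)/(\omega-k)$. Moreover $|1-Y|\sum_k|\omega-k|^{-1}=O((1+|Y|)\log m)$. So there is a function $h^0$, holomorphic in $|\zeta|<3\delta$, with
\begin{equation}\label{cousin}
a+S_{-,+}-YS_{-,-}=(1-Y)(s\ell+h^0)+O(\varepsilon'(1+|Y|)).
\end{equation}

Put $L_\pm=L$ for $\re\zeta\le0$, and $L_\pm=(2\pi i)^{-1}\log\zeta\mp\frac12$ for $\re\zeta>0$. Thus $L_\nu=L$ when $\nu\im\zeta>0$. We use Stirling's formula and, in the right half-plane, the reflection formula:
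\[
\frac{\Gamma'}\Gamma(-\omega)=\log(-\omega)+\frac1{2\omega}+O(\omega^{-2}),\qquad
\frac{\Gamma'}\Gamma(-\omega)=\frac{\Gamma'}\Gamma(1+\omega)-\pi i\,\frac{1+Y}{1-Y}.
\]
They give $(1-Y)\ell=O((1+|Y|)\log m)$ in the whole disc. For $|\zeta|$ bounded below by a fixed positive number, they give
\[
(1-Y)\ell=\Bigl(L_++\frac{t_j}\zeta\Bigr)-Y\Bigl(L_-+\frac{t_j}\zeta\Bigr)+O(m^{-2}(1+|Y|)).
\]
Define $h_j$ and $c_j$ by
\begin{equation}\label{cj}
H=h^0+\frac{t_js}{\zeta}=h_j+\frac{c_j}\zeta,\qquad c_j=t_js_j(0).
\end{equation}
Form $a_\nu$ and $A_\nu^{\rm loc}$ from this $H$, using $L_\nu$ in \eqref{log}. For $|\zeta|$ bounded below, \eqref{near} and \eqref{cousin} become
\begin{equation}\label{in}
A(\cdot,w)=A^{\rm loc}_++\eta A_-^{\rm loc}+O(\varepsilon'(1+|\eta|)).
\end{equation}

{\bf Step 3: matching on the collar.} We work in a fixed small neighbourhood of the set where $\delta/2\le|\zeta|\le\delta$ and $w$ or $1/w$ lies in $\overline{\mathcal C}$. On each of its two components $\sigma$ is constant and $|z^\sigma|<\rho^2$. The polynomials $A^{\rm loc}_\nu$ and $A^{\rm out}(\cdot,w^\nu)$ agree modulo $E$, so
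\[
A^{\rm loc}_\nu-A^{\rm out}(\cdot,w^\nu)=\Delta_\nu\tilde E(w^\nu)E
\]
with $\Delta_\nu$ holomorphic.

Evaluate at $z^\sigma$, where $A^{\rm out}(z^\sigma,w^\nu)=-B(z^\sigma,w^\nu)$. The counterpart of \eqref{near} gives $B(z^\sigma,\cdot)=B_\sigma^\circ+b^*E(z^\sigma)\tilde E+O(\varepsilon)$ for a scalar $b^*$. Hence $\Delta_\nu=a_\nu+S_{\sigma,\nu}+b^*+O(\varepsilon)$. By \eqref{log}, $a_\nu+S_{\sigma,\nu}$ does not depend on $\nu$, and so $\Delta_+-\Delta_-=O(\varepsilon)$.

On the other hand, \eqref{out} and \eqref{in} give $\Delta_+-Y\Delta_-=O(\varepsilon'(1+|Y|))$. It follows that
\begin{equation}\label{match}
\Delta_\pm=O(\varepsilon')
\end{equation}
outside the small sets $|\omega-k|<1/4$. By the maximum principle, \eqref{match} holds inside them too.

{\bf Step 4: a priori bounds.} On the circle $|\zeta|=\delta$ we have $H=O(\|u\|_*+\varepsilon')$. This follows from \eqref{in} where $w^\nu\in\D_{\rho^2}$, and from \eqref{match} elsewhere. The same bound then holds for $h^0$ and $h_j$ in the disc. We estimate $A$ on the half-discs of radius $\delta$ by \eqref{near} and \eqref{cousin}, and on the collar by \eqref{out}. This gives $\Lambda=O((\|u\|_*+\varepsilon')\log m)$. Absorbing the term $m^{-2}\Lambda\log^2m$, we find
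\begin{equation}\label{lam}
\Lambda=O\bigl((\|u\|_*+\|g\|_K)\log^2m\bigr).
\end{equation}

Next we bound $v$. At the real points $y$ with $|\zeta|\le\delta$ we have $\hat a_k(y)=O(\Lambda)$. At the other points of $[-1,1]$, multiply \eqref{exp} by $z^{N_1}/G_{N_1}$ and reduce modulo $P_-$. By \eqref{darboux}, this gives $\hat a_k(y)=O(\|g\|_K+\|u\|_*\max_{l\le N_2}|\tilde e_l(y)|)$. Thus $\|Fv\|_K$ is at most a power of $m$ times $\|u\|_*+\|g\|_K$. By Markov's inequality, $|v|\ge\|v\|_K/2$ on a square in $K$ with side of order $m^{-2}$. As $F$ has only simple zeros, this square contains a point where $|F|\ge cm^{-2}$. Therefore, for large $n$,
\begin{equation}\label{vb}
\|v\|_K\le m^{C_0}(\|u\|_*+\|g\|_K),
\end{equation}
where $C_0$ depends only on the weights.

{\bf Step 5: conclusion.} Suppose that $\|g\|<m^{-C}\|v\|$ along a subsequence, in the weighted $L^2$ norm. On our polynomials this norm and $\|\cdot\|_K$ are equivalent up to a power of $m$. If $C$ is large, \eqref{vb} allows us to normalize so that $\|u\|_*=1$ and $\|g\|_K\le m^{-2}$. Then \eqref{lam} gives $\varepsilon'=O(m^{-2}\log^3m)=o(1/m)$.

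Apply $\mathcal L_F$ to $(u,h_j,c_j,\tilde h_j,\tilde c_j)$. The residuals on the three kinds of overlap are $o(1/m)$, by \eqref{out}, \eqref{in} and \eqref{match}. Here we use that the reflected term in \eqref{in} is exponentially small on $\D_\rho$. Since $\mathcal L_F$ has closed range, our vector is within $o(1/m)$ of some $u_n\in\mathcal N^*(F)$.

This space is finite dimensional, so a subsequence of the $u_n$ converges to a limit $u_\infty$ with $\|u_\infty\|_*=1$. Since $c_j\to0$, we have $u_\infty\in\mathcal N(F)$. Let $s_j^\infty$ be its amplitudes. By \eqref{tj} and \eqref{cj}, the function $H_j$ of $u_n$ has residue
\[
\frac{\Theta_js_j^\infty(0)+o(1)}{2iN_2}.
\]
Apply Lemma \ref{recip} to $u_n$ and an arbitrary $u'\in\mathcal N(F)$, multiply by $2iN_2$, and pass to the limit. The form \eqref{form} vanishes at $(u_\infty,u')$ for every $u'$. This contradicts its nondegeneracy.
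\end{proof}

\subsection{Equidistribution of the phases and proof of the theorem}\label{end}

Regard $\alpha_j,\beta_j$ as functions of $\lambda$ by following the zeros of $F-\lambda$, and let $\partial$ be the derivative $\partial/\partial\lambda$ at $\lambda=0$.

\begin{lemma}\label{phase}
For almost every $F\in\mathcal F$ we have
\[
\partial\sum_j(\varkappa k_j\alpha_j+l_j\beta_j)\neq0\qquad\mbox{for all }\varkappa>0\mbox{ and all nonzero }(k,l)\in\Z^r\times\Z^r .
\]
\end{lemma}

\begin{proof}
In case {\bf b)}, either $r=0$ or $\lambda\mapsto(\alpha_1,\beta_1)$ is a local diffeomorphism, and the claim is clear.

In case {\bf a)}, put $U_k=\sum k_j\partial\alpha_j$ and $W_l=\sum l_j\partial\beta_j$. It suffices to show that, for $k\ne0$ and $l\neq0$, none of the real analytic functions $U_k$, $W_l$, $\im(U_k\overline{W_l})$ vanishes on an open set of admissible $F$. We have $\partial x_j=\overline{F_y}/\mathcal J$ and $\partial y_j=-\overline{F_x}/\mathcal J$, and both are nonzero. Replace $F$ by $F(x+t,y+t')$, with $t,t'$ real and small. These two numbers do not change, while
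\[
\partial\alpha_j=\frac{\pm\partial x_j}{\sqrt{1-(x_j-t)^2}},\qquad
\partial\beta_j=\frac{\pm\partial y_j}{\sqrt{1-(y_j-t')^2}} .
\]
The functions $(1-(x_j-t)^2)^{-1/2}$ have distinct singularities, so they are linearly independent, and the same holds in the second variable. This settles $U_k$ and $W_l$.

If $\im(U_k\overline{W_l})$ vanishes on an open set, choose $j,h$ with $k_jl_h\ne0$. By the same independence, $\overline{F_y(x_j,y_j)}\,F_x(x_h,y_h)$ is real on that set. For $j=h$ this contradicts $\mathcal J\ne0$. For $j\ne h$, add to $F$ a small complex multiple of $(x-x_h)^2(y-y_j)\in\Pi_{p,q}$. This preserves both zeros and the value $F_x(x_h,y_h)\ne0$, and it moves $F_y(x_j,y_j)$ in an arbitrary direction. Again we have a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
Call $F$ {\em good} if it is admissible and satisfies the conclusions of Proposition \ref{inj} and Lemma \ref{phase}. Let $\mathcal E$ be the set of $\phi\in\Pi_{p,q}$ for which it is not true that $\phi-\lambda$ is good for almost every $\lambda$. By Fubini's theorem $\mathcal E$ is null. It does not depend on the weights or on the multi-indices. In both cases of the theorem, $\phi-\lambda$ is good for almost every $\lambda$.

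It suffices to prove \eqref{res} along subsequences with $n_1/n_2\to\varkappa$, using the constant $C$ of Proposition \ref{stab}. The sets in \eqref{res} lie in a fixed disc. By Lemmas \ref{fam} and \ref{fred}, almost every point is the centre of a closed disc $O$ on which $\phi-\lambda$ is admissible and $\mathcal N(\phi-\lambda)$ has a continuous basis. It is therefore enough to work on one such disc. Put
\[
\vartheta_n(\lambda)=\bigl(e^{2iN_1\alpha_j(\lambda)},e^{2iN_2\beta_j(\lambda)}\bigr)_{j=1}^r\in\T^{2r}.
\]
Up to $o(1)$, the numbers $X_j(0),Y_j(0)$ are the coordinates of $\vartheta_n(\lambda)$ multiplied by nonvanishing continuous functions of $\lambda$ which do not depend on $n$. Let $\Sigma\subset O\times\T^{2r}$ be the closed set of those $(\lambda,\vartheta)$ for which the corresponding limits are resonant or make the form \eqref{form} degenerate.

Suppose that $\phi-\lambda$ is good. By Proposition \ref{inj} and the Cauchy--Binet formula, the Gram determinant of \eqref{form} is a nonzero polynomial in $\Theta_1,\ldots,\Theta_r$. The $\Theta_j$ are nonconstant meromorphic functions of separate pairs of variables. So this determinant is a nonzero meromorphic function on $(\C\setminus\{0\})^{2r}$, and almost every $\vartheta\in\T^{2r}$ is nonresonant and gives it a nonzero value. Hence $\Sigma$ is a null set.

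By Lemma \ref{phase}, each nontrivial phase $\sum(\varkappa k_j\alpha_j+l_j\beta_j)$ has nonzero gradient on an open subset of $O$ of full measure. Integration by parts shows that every nontrivial character of $\vartheta_n$ tends weakly to zero in $L^2(O)$. Thus the image of area measure under $\lambda\mapsto(\lambda,\vartheta_n(\lambda))$ converges weakly to the product of area measure and Haar measure. As $\Sigma$ is closed and null,
\[
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \operatorname{area}\{\lambda\in O:\ \operatorname{dist}((\lambda,\vartheta_n(\lambda)),\Sigma)\le\epsilon\}=0 .
\]

Finally, fix $\epsilon>0$ and $\lambda\in O$. There are only finitely many $n$ for which this distance exceeds $\epsilon$ and $\|(M_n[\phi]-\lambda)^{-1}\|>m^C$. Otherwise a subsequence along which $\vartheta_n(\lambda)$ converges would contradict Proposition \ref{stab}. By dominated convergence, the area of the set of such $\lambda$ tends to zero. Letting $\epsilon\to0$ proves \eqref{res}, and Lemma \ref{pot} gives the theorem.\hfill$\bullet$

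\section{Conclusions}\label{concl}

For almost every complex polynomial on the square, and for comparable orders, the eigenvalues of the Jacobi finite sections and of the associated Toeplitz matrices reproduce the distribution of the symbol. In the terminology of \cite{SC}, the range $\phi(K)$ is then a weak cluster, and each of its points attracts the spectra with infinite order. No circulant approximation is needed for this.

We have not proved that the exceptional set $\mathcal E$ can be taken empty, and the theorem allows $o(n_1n_2)$ outlying eigenvalues. It does not cover non-polynomial multipliers, non-separable weights or unbalanced orders. It also leaves open the dimensions $d\ge3$, in which the real zeros of $\phi-\lambda$ are no longer isolated.

\end{document}
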